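\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\Hi}{\mathbb H}
\newcommand{\B}{\mathbb B}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\title{Stability of the isotonicity and subadditivity of the metric projections onto mutually dual cones in Hilbert spaces\thanks{{\it Subject Classification:} Primary 46C05, Secondary 46B40, 39B82, 90C33; {\it Key words and phrases:} isotone projections, subadditive projections, Hilbert lattices, Ulam stability.}}
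\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K$ and $L$ be mutually dual closed convex cones in a separable Hilbert space. The metric projection onto $K$ is known to be isotone exactly when the one onto $L$ is subadditive. We ask whether a cone which has such a property up to a small error must be near a cone which has it exactly. If $K$ and $L$ are pointed and both projections are subadditive up to a relative error $\eps$, then $K$ is within $C\eps$ of the positive cone of a Hilbert lattice, where $C$ is an absolute constant. The same holds for a self-dual cone with an almost isotone projection. If only one of the two projections is almost subadditive, the answer is negative: there are simplicial cones with arbitrarily small error which stay at a fixed distance from all cones with subadditive projection.
\end{abstract}

\section{Introduction}

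All cones in this paper are closed and convex, and $K$, $L$ denote mutually dual cones. The metric projection $P_K$ is called isotone if $v-u\in K$ implies $P_Kv-P_Ku\in K$, and $P_L$ is called subadditive if $P_Lu+P_Lv-P_L(u+v)\in L$ for all $u,v$. Both properties serve to prove the convergence of projection methods for complementarity problems, and both are very restrictive. Isac and A.~B.~N\'emeth \cite{IN86,IN90} showed that a pointed generating cone with isotone projection is latticial. A.~B.~N\'emeth and S.~Z.~N\'emeth \cite{NN12} proved in Euclidean spaces that $P_K$ is isotone if and only if $P_L$ is subadditive, and S.~Z.~N\'emeth \cite{N12} carried this duality over to Hilbert spaces. For a normal generating cone, the two projections are subadditive at the same time only if the cone is the positive cone of a Hilbert lattice (see \cite{N03} and \cite[Theorem~8]{NN20}).

These results concern exact inequalities. Suppose that the inequalities hold only up to a small error. Is the cone then near one for which they hold exactly? In a fixed finite dimension it is, by compactness. Since the duality of \cite{N12} does not depend on the dimension, it is natural to ask for an answer which does not depend on it either. We know of no earlier work on this question.

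The answer depends on whether one or both of the projections are constrained. If $K$ and $L$ are pointed and both projections are almost subadditive, then $K$ is near the positive cone of a Hilbert lattice, with a linear bound and an absolute constant (Theorem~\ref{tstable}). The characterization quoted above is the case of zero error. On the other hand, $P_K$ can be almost isotone and $P_L$ almost subadditive while $K$ is far from every cone with isotone projection (Theorem~\ref{tunstable}). We also give a quantitative form of the duality itself, whose two implications behave differently in the presence of errors (Theorem~\ref{tdual}).

The closest stability results that we know concern other objects. Oikhberg and Tradacete \cite{OT} approximate almost band preserving operators on a given Banach lattice by band preserving ones. Step~3 in the proof of Theorem~\ref{tstable} is a statement of this kind, but it has to be proved before any lattice is available. Kitaev \cite{Ki} approximates finite dimensional approximate $C^*$-algebras by exact ones, with bounds independent of the dimension. Like that work, we use an error reduction step, and we combine it with Kazhdan's theorem on approximate representations \cite{Ka}. The counterexample comes from the discrete bi-Laplacian in dimension four, familiar from the membrane model \cite{Ku}. The almost positivity of biharmonic Green functions, of which we prove a discrete variant, was studied by Grunau and Robert \cite{GR}.

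Section~2 fixes the terminology and collects the tools. Section~3 states and proves the three theorems.

\section{Preliminaries}

Let $\Hi$ be a real separable Hilbert space with closed unit ball $\B$, and let $d(x,A)$ be the distance from $x$ to a set $A$. All constants implied by $O(\cdot)$ are absolute. A \emph{symmetry} is a self-adjoint operator $S$ with $S^2=I$, and $[S,T]=ST-TS$.

For a cone $K$ we write $x\le_Ky$ if $y-x\in K$. The cone is \emph{pointed} if $K\cap(-K)=\{0\}$, and its \emph{dual} is $K^*=\{y:\lng x,y\rng\ge0\ \forall x\in K\}$. A cone in $\R^N$ is \emph{simplicial} if it is generated by a basis. A \emph{Hilbert lattice cone} is the image of the nonnegative functions of some $\mathrm L^2(\mu)$ under a linear isometry onto $\Hi$. Such a cone is self-dual. Given $K$ and $L=K^*$, put
\[x^+=P_Kx,\qquad x^-=P_L(-x),\qquad |x|=x^++x^-.\]
Moreau's theorem \cite{Mo} reads as follows.

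\begin{lemma}\label{lmoreau}
The formula $x=x^+-x^-$ is the unique representation of $x$ as $k-l$ with $k\in K$, $l\in L$ and $\lng k,l\rng=0$.
\end{lemma}

Hence $|x|$ and $x$ have the same norm, and
\begin{equation}\label{edist}
d(x,K)=\|x^-\|=\max\{-\lng x,l\rng:\ l\in L\cap\B\}.
\end{equation}
We measure the distance between two cones by
\[\rho(K,K_0)=\max\{e(K,K_0),e(K_0,K)\},\qquad e(K,K_0)=\sup_{k\in K\cap\B}d(k,K_0)\le1.\]
We have $d(x,K_0)\le d(x,K)+e(K,K_0)\|x\|$, so $e$ satisfies the triangle inequality. By (\ref{edist}), $e(K,K_0)=e(K_0^*,K^*)$. Thus duality preserves $\rho$, as shown in \cite{WW}.

The \emph{isotonicity defect} $\iota(K)$ and the \emph{subadditivity defect} $\sigma(L)$ are the least nonnegative numbers such that
\begin{align*}
d(P_Kv-P_Ku,K)&\le\iota(K)\,\|v-u\| &&\text{whenever }u\le_Kv,\\
d(P_Lu+P_Lv-P_L(u+v),L)&\le\sigma(L)\min\{\|u\|,\|v\|\} &&\text{for all }u,v.
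\end{align*}
Projections are nonexpansive, so both defects lie in $[0,1]$. The theorem of \cite{N12} says that $\iota(K)=0$ if and only if $\sigma(L)=0$. Since $P_L(-x)=P_Kx-x$, formula (\ref{edist}) shows that $\sigma(L)$ is also the least $\eps\ge0$ with
\begin{equation}\label{esigma}
\lng P_K(x+y)-P_Kx-y^+,k\rng\le\eps\|y\|\qquad(x,y\in\Hi,\ k\in K\cap\B).
\end{equation}

A Lipschitz mapping of $\Hi$ into itself is G\^ateaux differentiable outside a Borel set which is null for every nondegenerate Gaussian measure \cite{Ph}. Let $\cD$ be the set of all G\^ateaux derivatives of $P_K$. As $P_K$ is the nonexpansive gradient of the convex function $\frac12\|P_Kx\|^2$, each $D\in\cD$ is self-adjoint and $0\le D\le I$. By Fubini's theorem, for each $h$ there is a dense set of $x$ such that $P_K$ is differentiable at $x+th$ for almost all $t$. By integration and continuity,
\begin{equation}\label{emean}
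\lng P_K(x+h)-P_Kx,z\rng\ge\inf_{D\in\cD}\lng Dh,z\rng\qquad(x,h,z\in\Hi).
\end{equation}
If $K$ is finitely generated, then $P_K$ is piecewise linear and $\cD$ consists of the orthogonal projections onto the spans of the faces of $K$.

\begin{lemma}\label{lder}
With $D$ ranging over $\cD$, $k,k'$ over $K\cap\B$ and $l$ over $L\cap\B$, put $\kappa(K)=\sup\,(-\lng(I-D)k,k'\rng)$. Then:
\begin{enumerate}[(i)]
\item $\iota(K)=\sup\,(-\lng Dk,l\rng)$.
\item $\max\{\iota(K),\kappa(K)\}\le\sigma(L)\le\sqrt{\iota(K)^2+\kappa(K)^2}$.
\item If $P_K$ is differentiable at $x$, then the strong closure of $\cD$ contains an orthogonal projection $E$ with $Ex=x^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from (\ref{edist}), by differentiation in one direction and by (\ref{emean}) in the other. In the same way, (\ref{esigma}) is equivalent to $\lng Dy-y^+,k\rng\le\eps\|y\|$ for all $D$, $y$ and $k$. This gives (ii), because
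\[\lng Dy-y^+,k\rng=-\lng(I-D)y^+,k\rng-\lng Dk,y^-\rng.\]

For (iii), let $D$ be the derivative at $x$. Lemma~\ref{lmoreau} gives $Dx^+=x^+$ and $Dx^-=0$. For $0<t<1$ put $\Psi(y)=y^+-ty^-$. Then $P_K\circ\Psi=P_K$, and $\Psi$ has at $x$ the invertible derivative $A_t=tI+(1-t)D$. As $P_K$ is Lipschitz,
\[P_K(\Psi(x)+sA_th)=P_K(x+sh)+o(s)=P_K\Psi(x)+sDh+o(s).\]
Hence $DA_t^{-1}\in\cD$. As $t\to0$, these operators converge strongly to the orthogonal projection $E$ onto $(\ker D)^\perp$, and $Ex=x^+$.
\end{proof}

The next lemma is a special case of Kazhdan's theorem \cite{Ka}. Since we need real scalars, we recall the averaging proof from \cite[Theorem~3.2]{BOT}.

\begin{lemma}\label{lkazhdan}
Let $G$ be an abelian group in which $s^2=1$ for all $s$. Let $u(s)$, $s\in G$, be symmetries with $\|u(st)-u(s)u(t)\|\le\theta\le1/32$ for all $s,t$. Then there are commuting symmetries $\pi(s)$ with $\|\pi(s)-u(s)\|\le3\theta$.
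\end{lemma}

\begin{proof}
Using an invariant mean on $G$, put $v(s)=\int u(t)u(ts)\,dt$. This is a self-adjoint contraction within $\theta$ of $u(s)$, and $v(1)=I$. Moreover,
\[v(ss')-v(s)v(s')=\int\big(u(t)u(ts)-v(s)\big)^*\big(u(t)u(ts')-v(s')\big)\,dt\]
has norm at most $4\theta^2$. Taking $s'=s$, we see that the symmetry $u'(s)=\sgn v(s)$ is within $4\theta^2$ of $v(s)$. So $u'$ is within $9\theta/8$ of $u$ and satisfies the hypothesis with $16\theta^2\le\theta/2$ in place of $\theta$. The iterates converge to a homomorphism $\pi$ with the required properties.
\end{proof}

The following lemma recognizes cones which are near Hilbert lattice cones. Its proof imitates that of the Hahn decomposition theorem.

\begin{lemma}\label{lhahn}
Let $\Hi=\mathrm L^2(\Omega,\mu)$ with $\mu$ finite, and let $\rho(K,L)\le\delta\le1/200$. Suppose that for every $x$ there is a measurable set $A$ such that $1_Ax$ and $-1_{\Omega\setminus A}x$ are within $\delta\|x\|$ of $K$. Then $\rho(K,K_0)\le4\delta$ for some Hilbert lattice cone $K_0$.
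\end{lemma}

\begin{proof}
The function $d(x)=d(x,K)$ is sublinear. Since $d(-x)=\|P_Lx\|\ge\|x\|-d(x,L)$, we have
\begin{equation}\label{epointed}
d(x)+d(-x)\ge(1-\delta)\|x\|.
\end{equation}
Call the functions $1_Bx$ the \emph{pieces} of $x$. By hypothesis every $y$ splits as $y=p-q$, where $p$ and $-q$ are pieces of $y$ and $d(p),d(q)\le\delta\|y\|$. Let $\cN$ be the closed set of those $x$ all of whose pieces $y$ satisfy $d(y)\le3\delta\|y\|$.

If all pieces of $x$ satisfy merely $d(y)\le\|y\|/2$, then $x\in\cN$. Indeed, split a piece as $y=p-q$. By (\ref{epointed}), $(1-\delta)\|q\|\le\delta\|y\|+\|q\|/2$. So $\|q\|\le3\delta\|y\|$ and $d(y)\le d(p)+\|q\|/2\le3\delta\|y\|$. As $3\sqrt2\,\delta\le1/2$, it follows that $\cN$ is closed under sums of disjointly supported functions.

Call a set $B$ of nonzero measure \emph{positive} if $d(1_B)\le3\delta\|1_B\|$, and \emph{negative} if $d(-1_B)\le3\delta\|1_B\|$. If $d(1_B)\ge\lambda\|1_B\|>0$ with $\lambda\ge1/2$, then the splitting of $1_B$ has $\|q\|\ge(\lambda-\delta)\|1_B\|$. So $B$ contains a negative set of measure at least $(\lambda-\delta)^2\mu(B)$. The same holds with the signs reversed. We record three facts.
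\begin{enumerate}[(a)]
\item If $1_B\notin\cN$, then $B$ contains a negative set. If $-1_B\notin\cN$, then $B$ contains a positive set. This follows by applying the last remark to a piece, with $\lambda=1/2$.
\item A union $B$ of two disjoint negative sets contains a negative set of measure at least $0.9\mu(B)$. Indeed, $d(-1_B)\le5\delta\|1_B\|$, so (\ref{epointed}) allows $\lambda=1-6\delta$.
\item If a positive set $A$ contains a negative set $B$, then $\mu(B)\le49\delta^2\mu(A)$. Indeed, $-1_B$ is within $4\delta\|1_B\|$ of $L$, whence $\mu(B)=\lng1_A,1_B\rng\le7\delta\|1_A\|\|1_B\|$.
\end{enumerate}

We claim that every set of nonzero measure has a subset $A$ of nonzero measure with $1_A\in\cN$ or $-1_A\in\cN$. By (a) we may assume that it contains a positive set $A_0$. Given $A_j$, let $m_j$ be the supremum of the measures of its negative subsets. Remove from $A_j$ a negative subset of measure at least $0.9m_j$ to obtain $A_{j+1}$. If there is no negative subset, put $m_j=0$ and $A_{j+1}=A_j$. By (b), $0.9(0.9m_j+m_{j+1})\le m_j$, so $m_{j+1}\le m_j/2$. Hence $A=\bigcap A_j$ has no negative subset, and $1_A\in\cN$ by (a). Finally, $\mu(A)\ge\mu(A_0)-2m_0>0$ by (c).

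A maximal disjoint family of such sets $A$ is countable and covers almost all of $\Omega$. So $\cN$ contains a function $\tau$ with values $\pm1$. It then contains $\tau f$ for every simple $f\ge0$, and hence the whole Hilbert lattice cone $K_0=\{\tau f:f\ge0\}$. Thus $e(L,K_0)=e(K_0,K)\le3\delta$, and so $e(K,K_0)\le4\delta$.
\end{proof}

Our last tool is a Bessel type inequality for the extreme rays of a cone with isotone projection. The structure used in its proof goes back to \cite{IN86,IN90}. We derive it here because our cone need not be generating. The trace identity is Foster's theorem on electrical networks \cite{Fo}.

\begin{lemma}\label{lbessel}
Let $P_K$ be isotone, and let $w\in K$ satisfy $\lng w,k\rng\ge\gamma\|k\|$ on $K$ for some $\gamma>0$. Let $b>0$, and let $\{u_i,u_i'\}$, $1\le i\le p$, be pairs of extreme points of the base $\{k\in K:\lng w,k\rng=1\}$. Suppose that $\|u_i-u_i'\|\le b/3$, that points of different pairs are at distance at least $b$, and that all the points have norm at least $b$. Then
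\[\sum_{i=1}^p\lng h,u_i-u_i'\rng^2\le b^2(1+\log_2p)\|h\|^2\qquad(h\in\Hi).\]
\end{lemma}

\begin{proof}
Write $\le$ for $\le_K$. We first check the Riesz decomposition property. Let $a_1+a_2=b_1+b_2$ with all terms in $K$. Consider the arrays $z_{ij}\in K$ for which the remainders $a_i'=a_i-\sum_jz_{ij}$ and $b_j'=b_j-\sum_iz_{ij}$ lie in $K$. They form a weakly compact set. Choose one which maximizes $\lng w,\sum z_{ij}\rng$. Then no nonzero element of $K$ lies below both an $a_i'$ and a $b_j'$. Put $x=a_1'-b_1'=b_2'-a_2'$. Isotonicity gives $P_Kx\le a_1',b_2'$ and $P_K(-x)\le a_2',b_1'$, so both projections vanish. Thus $x\perp K$, and $x=0$ since $x\in K-K$. Hence $a_i'=b_i'$, and all remainders vanish. By induction the property extends to all finite sums.

It follows that any distinct extreme points $y_1,\dots,y_q$ of the base are linearly independent and generate a face $F$ of $K$. Let $\Pi$ be the orthogonal projection onto their span. We claim that $\Pi K\subset F$. Take $k\in K$, $y=\sum y_i$, and $t>0$ so small that $y-t\Pi k\in F$. Since $0\le P_K(y-tk)\le y$, this projection lies in $F$, so it equals $y-t\Pi k$. Therefore $0\le t\Pi k\le y$, and $\Pi k\in F$.

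Let $Q$ be the inverse of the Gram matrix of the $y_i$. Put $r_i=\sum_jQ_{ij}$, and $c_{ij}=-Q_{ij}$ for $i\ne j$. Then $\Pi w=\sum r_iy_i$, and the projection of $y_i$ onto the span of the other points is $\sum_{j\ne i}(c_{ij}/Q_{ii})y_j$. By the claim, applied also to subfamilies, $r_i\ge0$ and $c_{ij}\ge0$. Moreover,
\begin{equation}\label{enetwork}
\|\Pi h\|^2=\sum_{i<j}c_{ij}\lng h,y_i-y_j\rng^2+\sum_ir_i\lng h,y_i\rng^2.
\end{equation}
Summing over an orthonormal basis gives $q=\sum_{i<j}c_{ij}\|y_i-y_j\|^2+\sum_ir_i\|y_i\|^2$.

We may discard the pairs with $u_i=u_i'$ and apply this to the $q=2p$ given points. Let $y_{i'}$ be the partner of $y_i$, and put $d_i=Q_{ii}-c_{ii'}=r_i+\sum_{j\ne i,i'}c_{ij}$. The trace identity gives $\sum d_i\le4p/b^2$. So at least half of the pairs have a member with $d_i\le4/b^2$. Also $Q_{ii}\ge9/b^2$, because $Q_{ii}^{-1/2}$ is the distance from $y_i$ to the span of the other points. Hence these pairs have $c_{ii'}\ge1/b^2$, and by (\ref{enetwork}) they contribute at most $b^2\|h\|^2$ to the sum in the lemma. Remove them and repeat. No pair is left after at most $1+\log_2p$ rounds.
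\end{proof}

\section{The main results}

We begin with the quantitative form of the duality of \cite{N12}.

\begin{theorem}\label{tdual}
Let $K,L$ be mutually dual cones in $\Hi$.
\begin{enumerate}[(i)]
\item We have $\iota(K)\le\sigma(L)$ and, for all $u,v\in\Hi$,
\[d(P_Lu+P_Lv-P_L(u+v),L)\le\iota(K)(\|u\|+\|v\|).\]
\item If $K=L$, then $\sigma(L)\le\sqrt2\,\iota(K)$.
\item In $\R^3$ there are cones with $\iota(K)$ arbitrarily small and $\sigma(L)\ge1/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first inequality is part of Lemma~\ref{lder}. For the second we follow the argument of \cite{N12}. Put $x=-u$, $y=-v$ and $h=x^-+y^-\in L$. Then
\[P_Lu+P_Lv-P_L(u+v)=x^++y^+-P_K(x+y)=P_K(x+y+h)-P_K(x+y).\]
By (\ref{emean}) and Lemma~\ref{lder}(i), the scalar product of this vector with any $k\in K\cap\B$ is at least $-\iota(K)\|h\|$, and $\|h\|\le\|u\|+\|v\|$.

(ii) The derivatives of $P_L$ are the operators $I-D$ with $D\in\cD$. So $K=L$ implies $\kappa(K)=\iota(K)$, and Lemma~\ref{lder}(ii) applies.

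(iii) Let $K$ be generated by the standard basis $e_1,e_2,e_3$ and by $f=e_1+e_2-te_3$, where $0<t\le1$. As $t\to0$, the cones $K$ and $L$ tend to $\R^3_+$, and the span of each face tends to a coordinate subspace or to $\R(e_1+e_2)$. The projections onto these limits are nonnegative matrices, so $\iota(K)\to0$. For the projection $D$ onto $\R f$ we have $-\lng(I-D)e_1,e_2\rng=1/(2+t^2)$. Hence $\sigma(L)\ge\kappa(K)\ge1/3$.
\end{proof}

Thus a small $\sigma(L)$ is a strictly stronger hypothesis than a small $\iota(K)$. When it is imposed on both cones, it forces stability.

\begin{theorem}\label{tstable}
There is an absolute constant $C$ with the following property. Let $K,L$ be mutually dual cones in $\Hi$, let $\eps\ge0$, and suppose that one of the following holds:
\begin{enumerate}[(i)]
\item $K$ and $L$ are pointed, $\sigma(K)\le\eps$ and $\sigma(L)\le\eps$;
\item $K=L$ and $\iota(K)\le\eps$;
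\item $\rho(K,L)\le\eps$ and $\sigma(L)\le\eps$.
\end{enumerate}
Then $\rho(K,K_0)=\rho(L,K_0)\le C\eps$ for some Hilbert lattice cone $K_0\subset\Hi$.
\end{theorem}

\begin{proof}
By Theorem~\ref{tdual}, (ii) implies (iii) with $\sqrt2\,\eps$. Assume (i). For $l,l'\in L$, take $x=-l$ and $y=l-l'$ in (\ref{esigma}) to get $-\lng y^+,k\rng\le\eps\|y\|$. Since $K$ is pointed, $L-L$ is dense, so this holds for all $y$. Taking $y\in K$ gives $e(K,L)\le\eps$, and by symmetry (iii) follows. We may therefore assume (iii). As $\rho\le1$, we may also assume that $\eps$ is below any given absolute constant.

The plan is to extract almost commuting symmetries from the derivatives of $P_K$, to replace all of them at once by commuting ones, and to apply Lemma~\ref{lhahn}.

\step{Step 1. Almost commuting symmetries.}
Put $M=K+L$. If $a=k+l\in M$, then $\|k\|,\|l\|\le\|a\|$, so $a$ is within $\eps\|a\|$ of each of $K$ and $L$. Hence for $a,b\in M\cap\B$ we have $\lng a,b\rng\ge-2\eps$. By Lemma~\ref{lder}, also $\lng Da,b\rng\ge-3\eps$ and $\lng(I-D)a,b\rng\ge-3\eps$ for all $D\in\cD$.

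Let $\cS$ be the set of symmetries $2E-I$, where $E$ is an orthogonal projection which satisfies the last two inequalities in place of $D$. It contains $I$. Let $\cZ$ be the closed convex hull of $\cS$ in the weak operator topology. It is a weakly compact set of self-adjoint contractions, and
\begin{equation}\label{ecentral}
\pm\lng Za,b\rng\le\lng a,b\rng+6\eps\|a\|\|b\|\qquad(Z\in\cZ,\ a,b\in M).
\end{equation}
By Lemma~\ref{lder}(iii), for a dense set of $x$ there is $S\in\cS$ with $Sx=|x|$. By compactness,
\begin{equation}\label{esign}
\text{for every $x\in\Hi$ there is $Z\in\cZ$ with $Zx=|x|$ and $Z|x|=x$.}
\end{equation}
The second equality holds because $\|Zx\|=\|x\|$ forces $Z^2x=x$.

Let $S=2E-I\in\cS$, $Z\in\cZ$ and $a,b\in M\cap\B$. The vectors $Ea$ and $(I-E)b$ are orthogonal, and by (\ref{edist}) they are within $3\eps$ of $K$. So (\ref{ecentral}) gives $\lng ZEa,(I-E)b\rng=O(\eps)$. By Lemma~\ref{lmoreau}, $\|(I-E)ZE\|=O(\eps)$, that is, $\|[S,Z]\|=O(\eps)$. This bound passes to the closed convex hull. Hence, with the notation $\omega(T)=\sup_{Z\in\cZ}\|[T,Z]\|$,
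\begin{equation}\label{ecomm}
\omega(Z)=O(\eps)\qquad(Z\in\cZ).
\end{equation}

\step{Step 2. Every centred Gaussian vector $g$ in $\Hi$ satisfies}
\begin{equation}\label{egauss}
\big\|\Ex|g|\big\|^2\ge\tfrac13\,\Ex\|g\|^2.
\end{equation}
Expanding in $x^\pm$ and $y^\pm$, we get from (\ref{ecentral}) that
\begin{gather*}
\lng Zx,y\rng\le\lng|x|,|y|\rng+O(\eps)\|x\|\|y\|,\\
\lng Z|x|,|x|\rng-\lng Zx,x\rng=4\lng Zx^+,x^-\rng=O(\eps)\|x\|^2.
\end{gather*}
Let $\|x\|^2+\|y\|^2=1$, put $z=|x|-|y|$, and choose $Z\in\cZ$ with $Zz=|z|$. Up to errors $O(\eps)$,
\begin{align*}
\lng|x+y|,|x-y|\rng&\ge\lng Zx,x\rng-\lng Zy,y\rng=\lng Z|x|,|x|\rng-\lng Z|y|,|y|\rng\\
&=\lng|z|,|x|+|y|\rng=\|z\|^2+2\lng z^+,|y|\rng+2\lng z^-,|x|\rng\ge\|z\|^2.
\end{align*}
By homogeneity, for all $x,y$,
\[\lng|x+y|,|x-y|\rng+2\lng|x|,|y|\rng\ge(1-O(\eps))(\|x\|^2+\|y\|^2).\]
Let $x,y$ be independent copies of $g$. Then $x+y$ and $x-y$ are independent copies of $\sqrt2\,g$. Taking expectations gives $4\|\Ex|g|\|^2\ge2(1-O(\eps))\Ex\|g\|^2$, and (\ref{egauss}) follows.

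\step{Step 3. If $\|T\|\le1$ and $\omega(T)\le\eta$, where $\eps\le\eta\le1$, then $d(T,\cZ)=O(\eta^{1/4})$ in the operator norm.}

For $u,w\in\Hi$, $y\in\B$ and $Z\in\cZ$ with $Zy=|y|$, we have
\[\lng u-Zw,y\rng=-\lng w-u,y^+\rng-\lng w+u,y^-\rng.\]
The set $\cZ w$ is closed and convex, so separation and (\ref{edist}) yield
\begin{equation}\label{einterval}
d(u,\cZ w)\le d(w-u,L)+d(w+u,K).
\end{equation}

We first approximate $T$ on one vector $w\in M$ with $\|w\|\le6$. Put $x=\pm Tw-w$, take $Z$ from (\ref{esign}), and let $A=(I+Z)/2$. Then $Ax=Ax^+=x^+$, whence
\[\|Aw\|^2+2\lng w,x^+\rng+\|x^+\|^2=\|ATw\|^2\le(\|Aw\|+3\eta)^2.\]
As $\lng w,x^+\rng\ge-O(\eps)$, we get $d(-x,L)=\|x^+\|=O(\sqrt\eta)$, and so $d(-x,K)=O(\sqrt\eta)$. By (\ref{einterval}),
\begin{equation}\label{eone}
d(Tw,\cZ w)=O(\sqrt\eta).
\end{equation}

Next let $g_0$ be a centred Gaussian vector with $\Ex\|g_0\|^2=1$. Put $w_j=\Ex|g_j|$, and let $g_{j+1}$ be centred Gaussian with the same covariance as $|g_j|$. By (\ref{egauss}),
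\[\Ex\|g_{j+1}\|^2=\Ex\|g_j\|^2-\|w_j\|^2\le\tfrac23\,\Ex\|g_j\|^2.\]
Hence $\sum\|w_j\|\le\sum(2/3)^{j/2}<6$. Put $w=\sum w_j$. Summing the terms $\Ex g_j^+\in K$ and $\Ex g_j^-\in L$ separately shows that $w$ and all $w\pm w_j$ belong to $M$. By (\ref{eone}) there is $Z_0\in\cZ$ such that $R=T-Z_0$ satisfies $\|Rw\|=O(\sqrt\eta)$. Also $\|R\|\le2$, and $\omega(R)=O(\eta)$ by (\ref{ecomm}).

By (\ref{einterval}), each $w_j$ is within $O(\eps)$ of some $Zw$, and $\|RZw\|\le\|Rw\|+6\omega(R)$. So $\|Rw_j\|=O(\sqrt\eta)$, and therefore $\|Rw_j\|^2=O(\sqrt\eta)\|w_j\|$. Similarly, (\ref{esign}) gives $\|Rx\|\le\|R|x|\|+\omega(R)\|x\|$ for all $x$. Consequently,
\[\Ex\|Rg_j\|^2\le\|Rw_j\|^2+\Ex\|Rg_{j+1}\|^2+O(\eta)(2/3)^j.\]
Summing over $j$, we obtain
\begin{equation}\label{emany}
\Ex\|(T-Z_0)g_0\|^2=O(\sqrt\eta).
\end{equation}

Finally, let $0\le\gamma<d(T,\cZ)$. Separate $T$ from the weakly compact convex set $\cZ+\{X:\|X\|\le\gamma\}$. This gives a functional $\varphi(X)=\sum_{i=1}^r\lambda_i\lng Xe_i,f_i\rng$, with orthonormal systems $(e_i)$, $(f_i)$ and with $\lambda_i>0$, $\sum\lambda_i=1$, such that $\varphi(T-Z)>\gamma$ for all $Z\in\cZ$. Take $g_0=\sum\sqrt{\lambda_i}\,\xi_ie_i$, where the $\xi_i$ are independent standard normal variables. Then $\varphi(X)^2\le\sum\lambda_i\|Xe_i\|^2=\Ex\|Xg_0\|^2$. So (\ref{emany}) gives $\gamma^2=O(\sqrt\eta)$, as required.

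\step{Step 4. An exact group.}
Let $\cU$ be the set of symmetries $\sgn Z$, where $Z\in\cZ$ and $Z^2\ge\frac14I$. It contains $\cS$. If $\sgn Z=2E-I$, then for every operator $X$,
\[EX(I-E)=\int_0^\infty e^{-tZ}E\,[Z,X]\,(I-E)e^{tZ}\,dt.\]
Applying this to $X$ and $X^*$ gives $\|[\sgn Z,X]\|\le2\|[Z,X]\|$. By (\ref{ecomm}), we get $\omega(U)=O(\eps)$ and then $\|[U,U']\|=O(\eps)$ for all $U,U'\in\cU$.

Let each of $A,B$ be a product of at most two elements of $\cU$. Then
\begin{equation}\label{ereduce}
\|A-B\|\le1\quad\text{implies}\quad\|A-B\|=O(\eps).
\end{equation}
Indeed, $(A-B)(A+B)=A^2-B^2+[A,B]$ has norm $O(\eps)$, and $A+B=2A+(B-A)$ has an inverse of norm at most $1$. In particular, $\|U-U'\|\le1$ is an equivalence relation on $\cU$. Let $G$ be the set of its classes.

For $U,U'\in\cU$ we have $\omega(UU')=O(\eps)$. By Step 3 there is $Z\in\cZ$ with $\|UU'-Z\|\le1/4$. Then $Z^2\ge\frac9{16}I$, so $W=\sgn Z$ lies in $\cU$ and $\|UU'-W\|\le1/2$. By (\ref{ereduce}), $\|UU'-W\|=O(\eps)$. Define the product of the classes of $U$ and $U'$ to be the class of $W$. Elements of $\cU$ at distance $O(\eps)$ are equivalent. So this product is well defined, associative and commutative, the class of $I$ is its unit, and every square is the unit.

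Choose one representative in each class and apply Lemma~\ref{lkazhdan} with $\theta=O(\eps)$. We obtain commuting symmetries $\pi(s)$, $s\in G$, such that every $S\in\cS$ is within $O(\eps)$ of one of them.

\step{Step 5. Conclusion.}
By the spectral theorem we can identify $\Hi$ with $\mathrm L^2(\Omega,\mu)$, $\mu$ finite, so that each $\pi(s)$ is the multiplication by a function with values $\pm1$. By Lemma~\ref{lder}(iii), for a dense set of $x$,
\[\min_A\|x^+-1_Ax\|=O(\eps)\|x\|.\]
The minimum over measurable sets $A$ is attained by a pointwise choice, and it depends continuously on $x$. So the estimate holds for all $x$. For the minimizing set, $1_Ax$ is within $O(\eps)\|x\|$ of $x^+\in K$, and $-1_{\Omega\setminus A}x$ is equally close to $x^-\in L$. Since $\rho(K,L)\le\eps$, Lemma~\ref{lhahn} applies with $\delta=O(\eps)$.
\end{proof}

The linear rate is optimal under (i) and (iii). Indeed, a planar cone $K$ of angle $\pi/2-t$ has $\rho(K,L)=\sin t$ and, by Lemma~\ref{lder}, $\sigma(K),\sigma(L)=O(t)$. Its distance from every self-dual cone is at least $\frac12\sin t$. Also, $K$ itself need not be latticial. The cone generated by $e_1,e_2,e_3$ and $e_1+te_2-t^2e_3$ has four extreme rays. The spans of its faces are within $O(t)$ of coordinate subspaces, so again $\sigma(K),\sigma(L)=O(t)$. We do not know whether stability persists when $\min\{\|u\|,\|v\|\}$ is replaced by $\|u\|+\|v\|$ in the definition of $\sigma$.

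When only one of the projections is constrained, there is no stability at any rate independent of the dimension, even under the stronger hypothesis that $\sigma(L)$ is small.

\begin{theorem}\label{tunstable}
There is an absolute constant $c>0$ such that, for infinitely many $N$, there are mutually dual simplicial cones $K,L\subset\R^N$ with the following properties:
\begin{enumerate}[(i)]
\item $\iota(K)\le\sigma(L)=O((\log N)^{-1/8})$;
\item $\rho(K,K_0)\ge c$ whenever $P_{K_0}$ is isotone, and $\rho(L,L_0)\ge c$ whenever $P_{L_0}$ is subadditive.
\end{enumerate}
Both properties persist if $\R^N$ is embedded in a larger separable Hilbert space and $L$ is replaced by the dual of $K$ in that space.
\end{theorem}

\begin{proof}
Let $m$ be a large integer, $n=m^8$, $V=(\mathbb Z/n\mathbb Z)^4$, $N=n^4$ and $J=\log n$. For $f:V\to\R$ let $\bar f$ be its average, and put
\[\nabla_if(x)=f(x+e_i)-f(x),\qquad\Delta f(x)=\sum_{y\sim x}(f(y)-f(x)),\]
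where $y$ runs over the eight neighbours of $x$. The norms $\|\cdot\|_p$ refer to the counting measure. Endow $\R^V$ with the scalar product
\[\lng f,g\rng=\bar f\,\bar g+J\sum_{x\in V}\Delta f(x)\,\Delta g(x)\]
and its norm $\|\cdot\|$. Define $v_x$ by $\lng v_x,f\rng=f(x)$. Let $K$ be the simplicial cone generated by the $v_x$, so that $L$ consists of the nonnegative functions. The constant function $\one=N^{-1}\sum v_x$ is a unit vector in $K$.

\step{Step 1. Estimates for the norm.}
The eigenvalues of $-\Delta$ are
\[\lambda_\xi=4\sum_i\sin^2(\pi\xi_i/n)\ge16n^{-2}\sum_i\xi_i^2,\qquad\xi\in\mathbb Z^4\cap(-n/2,n/2]^4.\]
All $v_x$ have the same norm $\beta$, where $\beta^2=1+(JN)^{-1}\sum_{\xi\ne0}\lambda_\xi^{-2}=O(1)$. In particular, $\|f\|_\infty\le\beta\|f\|$. We shall use the discrete Sobolev inequality
\begin{equation}\label{esobolev}
\|f-\bar f\|_4=O(\|\nabla f\|_2).
\end{equation}
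It follows from the scale invariant Sobolev--Poincar\'e inequality on the flat four-dimensional torus by multilinear interpolation. Apply it to the functions $\nabla_if$, and use $\sum_{i,j}\|\nabla_i\nabla_jf\|_2^2=\|\Delta f\|_2^2$. Together with $\|f-\bar f\|_2\le n^2\|\Delta f\|_2$, this shows that for $\|f\|\le1$,
\begin{equation}\label{esmall}
\|\nabla f\|_4=O(J^{-1/2}),\qquad N^{-1}\|f-\bar f\|_1=O(J^{-1/2}).
\end{equation}

Let $\ell(x)$ be the Euclidean distance from $x$ to $0$ in the torus. Fix a smooth $\vartheta:\R\to[0,1]$ which equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $1\le r\le m^3$ put
\[h_r(x)=\vartheta\big(16J^{-1}\log(\ell(x)/r)\big),\qquad h_r(0)=1.\]
Then $h_r=1$ where $\ell\le r$, and $h_r=0$ where $\ell\ge r\sqrt m$. Since $\Delta h_r=O(J^{-1}(1+\ell)^{-2})$, we have $\|h_r\|=O(1)$. From (\ref{esmall}), and by testing against translates of $h_1$, we find an absolute constant $b\in(0,1/2]$ such that
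\begin{equation}\label{eseparated}
\|v_x-v_y\|=O(J^{-1/2})\ \text{ if }x\sim y,\qquad\|v_x-v_y\|\ge2b\ \text{ if }\ell(x-y)\ge\sqrt m.
\end{equation}

\step{Step 2. Proof of (i).}
Put $\phi(t)=\max\{-t,0\}$. We prove an approximate minimum principle:
\begin{equation}\label{eminimum}
\|f\|\le1\ \text{ and }\ \lng f,\phi(f)^3\rng\ge0\quad\text{imply}\quad\|\phi(f)\|_\infty=O(J^{-1/8}).
\end{equation}
For $\psi=\phi^2$ and $\psi=\phi^3$, the derivative $\psi'$ is Lipschitz on $[-\beta,\beta]$. Taylor's formula and (\ref{esmall}) give
\begin{gather*}
\|\Delta\psi(f)-\psi'(f)\Delta f\|_2=O(\|\nabla f\|_4^2)=O(J^{-1}),\\
\overline{\psi(f)}=\psi(\bar f)+O(J^{-1/2}).
\end{gather*}
Put $\alpha=\phi(\bar f)^4\ge0$ and $\alpha'=J\sum\phi(f)^2(\Delta f)^2\ge0$. As $\|\Delta f\|_2\le J^{-1/2}$, we obtain
\[\lng f,\phi(f)^3\rng=-\alpha-3\alpha'+O(J^{-1/2}),\qquad\|\phi(f)^2\|^2=\alpha+4\alpha'+O(J^{-1/2}).\]
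By the first relation, $\alpha$ and $\alpha'$ are $O(J^{-1/2})$. By the second, $\|\phi(f)\|_\infty^4\le\beta^2\|\phi(f)^2\|^2=O(J^{-1/2})$. This proves (\ref{eminimum}).

Each $D\in\cD$ is the orthogonal projection onto the span of $\{v_x:x\in F\}$ for some $F\subset V$. Its kernel consists of the functions vanishing on $F$. Let $f=Dl$ with $l\in L\cap\B$, or $f=(I-D)k$ with $k\in K\cap\B$. In both cases $f\ge0$ on $F$, so $g=\phi(f)^3$ belongs to $L\cap\ker D$. Hence $\lng f,g\rng$ equals $0$ in the first case and $\lng k,g\rng\ge0$ in the second, and (\ref{eminimum}) applies. If $k'=\sum a_xv_x\in K\cap\B$, then $\sum a_x=\lng k',\one\rng\le1$, and so
\[-\lng f,k'\rng=-\sum a_xf(x)\le O(J^{-1/8}).\]
Thus $\iota(K)$ and $\kappa(K)$ are $O(J^{-1/8})$, and Lemma~\ref{lder} gives (i). By (\ref{esigma}), enlarging the ambient space does not change $\sigma(K^*)$.

\step{Step 3. Proof of (ii).}
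Let $K_0$ be a cone with isotone projection, possibly in a larger space. Suppose that $\rho(K,K_0)\le c$, where $c$ is a sufficiently small absolute constant. Put $w=P_{K_0}\one$, so that $\|w-\one\|\le c$. Since $\lng\one,k\rng\ge\|k\|/\beta$ on $K$, we have $\lng w,k\rng\ge(1/\beta-3c)\|k\|$ on $K_0$. So the base $\{k\in K_0:\lng w,k\rng=1\}$ lies in the ball of radius $\beta+O(c)$ and is weakly compact. It contains a point within $O(c)$ of $v_x$, namely a multiple of $P_{K_0}v_x$. Let $u_x$ be an extreme point of the base at which $\lng\cdot,v_x\rng$ is maximal. Then
\[\|u_x-v_x\|^2\le(\beta+O(c))^2+\beta^2-2(\beta^2-O(c))=O(c).\]

Sort the edges $\{x,x+e_i\}$ into $4m^4$ classes according to $i$ and to the residue of $x$ modulo $m$. Endpoints of different edges in one class are at distance at least $m-1\ge\sqrt m$. By (\ref{eseparated}), for small $c$ and large $m$ the pairs $\{u_x,u_{x+e_i}\}$ of one class satisfy the hypotheses of Lemma~\ref{lbessel} for $K_0$. Take $h=h_{m^3}$ and put $f(x)=\lng h,u_x\rng$. Summing over the classes gives
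\[\|\nabla f\|_2^2=O(m^4\log m).\]
On the other hand, $\|f-h\|_\infty=O(\sqrt c)\le1/4$. So $f\ge3/4$ on the set where $\ell\le m^3$, whose size is of order $m^{12}$, and $f\le1/4$ on a larger set. On one of these sets $f$ differs from $\bar f$ by at least $1/4$. By (\ref{esobolev}), $m^6=O(\|\nabla f\|_2^2)$, which is a contradiction for large $m$.

Finally, if $P_{L_0}$ is subadditive, then the projection onto $L_0^*$ is isotone by \cite{N12}. Hence $\rho(L,L_0)=\rho(K,L_0^*)\ge c$.
\end{proof}

\end{document}
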